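# Approximating k-Means Clustering when the Mask Has Bounded Clique-Width or Mim-Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The complexity of $k$-means clustering on incomplete data depends on the mask, that is, on the pattern of known entries. Masks with few known entries, masks with few missing entries and masks with consecutive known entries have so far been treated by separate methods. We give one approach that applies to sparse and dense masks alike, for both real-valued and bounded-domain data. First, we obtain a deterministic $(1+\varepsilon)$-approximation that is fixed-parameter in $k$, $1/\varepsilon$ and the clique-width of the mask. It extends to low-rank approximation of incomplete binary matrices. Second, for fixed $k$ we obtain a quasi-polynomial-time approximation scheme when a decomposition of bounded mim-width is given. Third, we show that this scheme cannot be made polynomial. Unless FPT = W[1], bounded mim-width does not allow even a constant-factor approximation in polynomial time, already for $k=3$ and binary data.

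## 1. Introduction

In $k$-means clustering, the rows of an $n\times d$ matrix $A$ are assigned to $k$ centers so that the sum of squared distances is as small as possible. The problem is NP-hard for two clusters (Aloise et al., 2009) and APX-hard when $k$ is unbounded (Awasthi et al., 2015). It does have approximation schemes that are fixed-parameter in $k$ and $1/\varepsilon$, both for real data (Kumar et al., 2010) and for binary data (Ban et al., 2019; Fomin et al., 2020a).

These guarantees are lost when some of the data is unknown. In MEANS CLUSTERING WITH MISSING ENTRIES (MCME), a binary *mask* $W$ marks the known entries, and only those count towards the cost. A column known in just two rows, with values 0 and 1, behaves like an edge in a coloring instance. Hence for $k=3$ it is NP-hard to decide whether the optimum is zero, which rules out every approximation ratio.

Three lines of work avoid this obstacle by restricting the mask.

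- **Few known entries.** Ganian et al. (2022) represented the mask by its *incidence graph*, which joins a row to the columns in which it is known. They solved bounded-domain MCME exactly in fixed-parameter time with respect to the treewidth of this graph, and real-valued MCME with respect to two more restrictive parameters. Soheil et al. (2025) studied $k$-center from the same viewpoint.
- **Few missing entries.** Eiben et al. (2021a) gave a fixed-parameter approximation scheme when each row misses few entries; see also Cho & Oh (2021). Related problems have been parameterized by the *covering number*, the least number of rows and columns that contain all missing entries (Ganian et al., 2018; Eiben et al., 2021b).
- **Consecutive known entries.** A mask is *gapless* if the known entries of each row are consecutive, as in haplotype assembly. Garg & Mömke (2018) gave a quasi-polynomial-time approximation scheme for such masks, for binary data and $k=2$.

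Ganian et al. (2022) observed that the covering number is also a graph parameter, applied to the complement of the mask. This suggests that tractability depends on the structure of the mask, regardless of how many entries it reveals. The aim of this article is to establish this for approximation.

**Contribution.** The standard extension of treewidth to dense graphs is *clique-width*. The incidence graph has bounded clique-width when the data is complete, when the known entries form a graph of bounded treewidth, and when the missing entries do. The same holds when the rows follow a bounded number of missingness patterns.

**Result 1:** Real-valued and bounded-domain MCME admit a deterministic $(1+\varepsilon)$-approximation that is fixed-parameter in $k$, $1/\varepsilon$ and the clique-width of the incidence graph.

Nothing is assumed about the values in $A$. In particular, Result 1 covers real-valued data of bounded incidence treewidth, to which the algorithms of Ganian et al. (2022) do not apply. Their algorithms are exact and allow unbounded $k$. Neither feature can be kept here unless P = NP, since ordinary $k$-means is a special case. Result 1 also extends to low-rank approximation of incomplete binary matrices (Corollary 8), an approximate form of the matrix completion task raised in their concluding remarks.

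Gapless masks, and masks with few missing entries per row, can have unbounded clique-width. Both have bounded *mim-width* (Vatshelle, 2012), which therefore covers all three lines of work. Write $N=n+d$ and let $|I|$ be the input length.

**Result 2:** Given a decomposition of the incidence graph of mim-width $w\ge1$, real-valued and bounded-domain MCME can be $(1+\varepsilon)$-approximated in time $N^{O(k^4w\varepsilon^{-2}\log^4N)}\cdot|I|^{O(1)}$.

On gapless masks, this extends the scheme of Garg & Mömke (2018) to every fixed $k$ and to real data. For few missing entries per row, the algorithm of Eiben et al. (2021a) remains faster.

A quasi-polynomial scheme is often taken as a sign that a polynomial one exists. Here that expectation fails.

**Result 3:** Unless FPT = W[1], MCME has no polynomial-time constant-factor approximation, even for $k=3$, binary data and a given decomposition of mim-width at most 10.

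The main difficulty in Results 1 and 2 is that the width restricts only the mask. A cut of small width can be crossed by a large block of arbitrary numbers, and the error we may commit on it is measured against an optimum that can be arbitrarily small. We therefore work with the residual of a current solution. A dynamic program on approximate summaries of this residual reaches the optimum up to a small fraction of the current cost, and we repeat. For Result 1, we first replace the residual by a matrix of rank $O(\log^{2/3}N)$ across all cuts at once, with a constant depending on the parameters. Because this rank is sublogarithmic, the running time is fixed-parameter.

Several ingredients have precedents. Rounding counters along a decomposition follows Lampis (2014). Spectral truncation is standard for $k$-means on complete data (Drineas et al., 2004; Feldman et al., 2013), and blockwise truncation underlies hierarchical matrices (Hackbusch, 1999). Musco et al. (2021) used rectangles of the mask for bicriteria low-rank approximation. Recently, DeHaan & Lee (2026) gave a randomized $N^{O(w/\varepsilon^2)}$-time approximation scheme for Boolean MAX-2-CSP on graphs of rank-width $w$. That work also allows arbitrary data on a structured graph. Its guarantee concerns the satisfied weight, and so gives no relative bound on a minimization objective.

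## 2. Preliminaries

We write $[i]=\{1,\dots,i\}$, and $\log$ is binary. The submatrix of $M$ with rows $X$ and columns $Z$ is $M[X,Z]$. We use $\circ$ for the entry-wise product, $\langle\cdot,\cdot\rangle$ for the entry-wise inner product, and $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. Recall that

$$|\langle M,Y\rangle|\le \|M\|_2\,\sqrt{\operatorname{rank}Y}\,\|Y\|_F. \tag{1}$$

**Notation and Problem Formulation.** Let $V$ and $C$ be the disjoint sets of rows and columns. A matrix is *supported on $W$* if it vanishes wherever $W$ does. Let $K\subseteq\mathbb R^k$ be the set of tuples that the $k$ centers may take in one column.

> MEANS CLUSTERING WITH MISSING ENTRIES
>
> **Input:** A matrix $A\in\mathbb Q^{V\times C}$, a mask $W\in\{0,1\}^{V\times C}$ and an integer $k$.
>
> **Task:** Choose $\varphi:V\to[k]$ and $x_c\in K$ for each $c\in C$, so that the matrix $B[v,c]=x_c(\varphi(v))$ minimizes $\operatorname{cost}(B)=\|W\circ(A-B)\|_F^2$.

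The *real-valued* variant has $K=\mathbb R^k$, and the *bounded-domain* variant has $K=\{0,\dots,z\}^k$. In both we may assume $k\le n$. In the *constrained* variant, $K$ is a nonempty finite subset of $\mathbb Q^k$ listed in the input. Our algorithms apply to all three. We denote the optimum by $\mathrm{OPT}$ and assume that $1/\varepsilon\ge2$ is an integer.

In each variant one can minimize $\sum_i(\alpha_ix(i)^2+\beta_ix(i))$ over $x\in K$ in polynomial time, provided that all $\alpha_i\geq 0$ and that $\beta_i=0$ whenever $\alpha_i=0$. In particular, optimal centers for a given $\varphi$ can be computed.

**Parameterized Complexity.** A running time is *fixed-parameter* if it is bounded by a computable function of the parameters times $|I|^{O(1)}$. We use two standard lower bounds (Cygan et al., 2015). MULTICOLORED CLIQUE is W[1]-hard when parameterized by the number of classes. Under the Exponential Time Hypothesis (ETH), 3-COLORING on $\nu$ vertices cannot be solved in time $2^{o(\nu)}$.

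**Width Measures.** The incidence graph $G_I$ has vertex set $V\cup C$ and an edge $vc$ whenever $W[v,c]=1$. A *decomposition* is a rooted tree $T$ with leaf set $V\cup C$ in which each inner node has two children. Let $U_t$ be the set of leaves below a node $t$.

A set $U\subseteq V\cup C$ has two *cut matrices*, $W[V\cap U,C\setminus U]$ and $W[V\setminus U,C\cap U]$. Let $\operatorname{rk}(U)$ be the sum of their ranks over GF(2). Let $\operatorname{mim}(U)$ be the largest size of an induced matching in the graph formed by the edges of $G_I$ that leave $U$. The *rank-width* of $T$ is $\max_t\operatorname{rk}(U_t)$, and its *mim-width* is $\max_t\operatorname{mim}(U_t)$. The corresponding widths of $G_I$ are the minima over all decompositions. Clearly $\operatorname{mim}(U)\le\operatorname{rk}(U)$.

We handle clique-width through rank-width. Oum & Seymour (2006) proved that $\mathrm{rw}\le\mathrm{cw}\le2^{\mathrm{rw}+1}-1$, and that a decomposition of rank-width at most $3\,\mathrm{rw}+1$ can be found in time $2^{O(\mathrm{rw})}N^{O(1)}$. Moreover, $\mathrm{rw}\le\mathrm{tw}+1$ (Oum, 2008), and complementing $W$ changes $\operatorname{rk}(U)$ by at most 2.

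The other two examples from the Introduction come with explicit decompositions. If each row misses at most $\Delta$ entries, every decomposition has mim-width at most $2\Delta+2$. For a gapless mask, list the columns in order and insert each row right after its last known column. Across any prefix of this list the neighborhoods of the rows are nested, so the corresponding caterpillar has mim-width at most 1 (cf. Belmonte & Vatshelle, 2013).

We need decompositions of small height. For rank-width, the following is due to Courcelle & Kanté (2007).

**Proposition 1.** *Any decomposition can be turned, in polynomial time, into one of height $O(\log N)$ whose rank-width and mim-width are at most twice as large.*

*Proof.* A *piece* is a set $U_t$, or a set $U_t\setminus U_{t'}$ where $t'$ is a proper descendant of $t$. An edge leaving $U_t\setminus U_{t'}$ ends either outside $U_t$ or inside $U_{t'}$. Hence $f(U_t\setminus U_{t'})\le f(U_t)+f(U_{t'})$ for $f\in\{\operatorname{rk},\operatorname{mim}\}$. It thus suffices to split $V\cup C$ recursively into pieces.

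A piece $U_t$ of size at least two is split into $U_{t'}$ and $U_t\setminus U_{t'}$, where $U_{t'}$ contains between one and two thirds of $U_t$.

A piece $U_t\setminus U_{t'}$ is the union of sets $U_{s_1},\dots,U_{s_m}$ that hang, in this order, off the path from $t$ to $t'$. Pick $j$ so that the sets before $U_{s_j}$, and likewise those after it, make up at most half of the piece. First split off the sets after $U_{s_j}$, then those before it, and then split $U_{s_j}$ as above. Empty parts are skipped.

Within three levels, each part becomes a singleton or shrinks to at most two thirds of the original size. ∎

## 3. Solving MCME by Summarizing Cuts

In this section we reduce the approximation of MCME to the construction of short lists of summaries. Fix a decomposition $T$ of height $O(\log N)$, and let $h$ be twice its height. Throughout Sections 3–5 we set

$$\theta=\frac{\varepsilon}{200},\qquad \delta=\frac{\theta}{6kh},\qquad\lambda=1+\delta .$$

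An *arc* is an edge of $T$ with one of its two directions. For an arc $e$, let $V_e$ be the rows on the side of its tail and $C_e$ the columns on the side of its head. Write $M_e=M[V_e,C_e]$, so that the matrices $W_e$ are the cut matrices of $T$. The entry $(v,c)$ belongs to $M_e$ exactly when $e$ lies on the directed path from $v$ to $c$. Therefore

$$\sum_e\|M_e\|_F^2\le h\|M\|_F^2. \tag{2}$$

The *predecessors* of $e=(a,b)$ are the arcs $(a',a)$ with $a'\ne b$, and we denote their set by $P(e)$. Each arc has at most two predecessors and is a predecessor of at most two arcs. If $a$ is an inner node, then $V_e$ is the disjoint union of the sets $V_f$ with $f\in P(e)$, and $C_e\subseteq C_f$ for each such $f$.

Let $Q$ be a rational matrix supported on $W$. A *summary* on $e$ is a pair $(m,s)$ of rational vectors indexed by $C_e$ such that $m\ge0$, and $s(c)=0$ whenever $m(c)=0$. The *true summary* of $S\subseteq V_e$ is given by

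$$m_S(c)=\sum_{v\in S}W[v,c],\qquad s_S(c)=\sum_{v\in S}Q[v,c].$$

Put $\|z\|_m^2=\sum_{c:\,m(c)>0}z(c)^2/m(c)$. A *net* for $Q$ on $e$ is a list of summaries that contains, for every $S\subseteq V_e$, a member $(m,s)$ with

$$\lambda^{-1}m_S\le m\le\lambda m_S\qquad\text{and}\qquad\|s-s_S\|_{m_S}\le\delta\|Q_e\|_F. \tag{3}$$

Finally, $Q$ is a *surrogate* of a matrix $R$ if $\|Q\|_F\le\|R\|_F$ and

$$|\langle R-Q,Y\rangle|\le\theta\,\|R\|_F\,\|W\circ Y\|_F\quad\text{for all $Y$ of rank at most $2k$.}$$

**Lemma 2.** *Let $B_0$ be a solution of cost $\Gamma$, and let $R=W\circ(A-B_0)$. Suppose we are given a surrogate $Q$ of $R$ and, on each arc, a net for $Q$ of size at most $L$. Then a solution of cost at most $\mathrm{OPT}+\varepsilon\Gamma/4$ can be computed in time $L^{O(k^2)}$ times a polynomial in the length of the given data.*

*Proof.* Let $B_0$ be given by $(\varphi_0,x^0)$, and consider a solution $B$ given by $(\varphi,x)$. For $j=(p,i)\in[k]^2$ put

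$$S^j=\{v:\varphi_0(v)=p,\ \varphi(v)=i\},\qquad y_{c,j}=x_c(i)-x^0_c(p).$$

The matrix $Y=B-B_0$ has rank at most $2k$. Writing $y=\|W\circ Y\|_F$, we have

$$\operatorname{cost}(B)=\Gamma+y^2-2\langle R,Y\rangle,\qquad y^2=\sum_{c,j}m_{S^j}(c)\,y_{c,j}^2,\qquad\langle Q,Y\rangle=\sum_{c,j}s_{S^j}(c)\,y_{c,j}. \tag{4}$$

An *annotation* of $B$ chooses, for each arc $e$ and each $j$, a member $(m_e^j,s_e^j)$ of the net on $e$. We compare it with a summary $(\bar m_e^j,\bar s_e^j)$ defined as follows. If the tail of $e$ is a leaf, this is the true summary of $S^j\cap V_e$. Otherwise it is $\sum_{f\in P(e)}(m_f^j,s_f^j)$, restricted to $C_e$. The annotation is *consistent* if, for all $e$ and $j$,

$$\lambda^{-2}\bar m_e^j\le m_e^j\le\lambda^2\bar m_e^j\qquad\text{and}\qquad\|s_e^j-\bar s_e^j\|^2_{m_e^j}\le6\delta^2\sum_{f\in P(e)\cup\{e\}}\|Q_f\|_F^2. \tag{5}$$

Let $e(c)$ be the arc that enters the leaf $c$, and note that $V_{e(c)}=V$. The *estimate* of an annotated solution is

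$$E=\Gamma+\sum_{c}\sum_j\Big(m^j_{e(c)}(c)\,y_{c,j}^2-2s^j_{e(c)}(c)\,y_{c,j}\Big).$$

The algorithm returns a consistently annotated solution of minimum estimate.

**Computing the minimum.** A *snapshot* of an edge of $T$ specifies the net members chosen on its two arcs for all $j$. Each edge has at most $L^{2k^2}$ snapshots.

Condition (5) for the arcs with tail $a$ involves only the snapshots of the at most three edges at $a$, together with $\varphi(a)$ if $a$ is a row. The term of a column $c$ in $E$ involves only $x_c$ and the snapshot of the edge at $c$. For a fixed snapshot, it can be minimized over $x_c\in K$ as noted in Section 2.

For each non-root node $t$ and each snapshot of its parent edge, we record the least total of the column terms below $t$, subject to (5) for all arcs with tail in the subtree of $t$. These records are computed from the leaves upwards by trying all combinations of snapshots at each node. The same step at the root gives the minimum, within the claimed time.

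**Every solution has a consistent annotation.** Fix $j$ and drop it from the notation. On each arc $e$, choose a member that satisfies (3) for $S\cap V_e$, and let $g_e=s_e-s_{S\cap V_e}$.

Both $m_e$ and $\bar m_e$ are within a factor $\lambda$ of $m_{S\cap V_e}$, which gives the first part of (5). On $C_e$ we have $s_e-\bar s_e=g_e-\sum_{f\in P(e)}g_f$. Let $f\in P(e)\cup\{e\}$. The vector $g_f$ vanishes wherever $m_{S\cap V_f}$ does, and $m_e\ge m_{S\cap V_f}/\lambda$ on $C_e$. Hence the restriction of $g_f$ to $C_e$ satisfies $\|g_f\|_{m_e}^2\le\lambda\delta^2\|Q_f\|_F^2$. There are at most three such vectors and $3\lambda\le6$, so the second part of (5) follows.

**Every consistent annotation is accurate.** Again fix $j$ and drop it, and let $z_e=s_e-\bar s_e$. By (5), $z_e$ vanishes wherever $m_e$ does.

For a column $c$, the arcs with $c\in C_e$ are exactly those that point towards $c$. They form a tree of depth at most $h$. Induction along this tree shows that $m_e(c)$ is within a factor $\lambda^{2h}\le1+\theta$ of $m_{S\cap V_e}(c)$, and that

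$$D(c):=s_{e(c)}(c)-s_S(c)=\sum_{e:\,c\in C_e}z_e(c).$$

Each row lies in $V_e$ for at most $h$ of these arcs, so $\sum_{e:\,c\in C_e}m_e(c)\le2h\,m_S(c)$. By the Cauchy–Schwarz inequality,

$$D(c)^2\le 2h\,m_S(c)\sum_{e:\,c\in C_e,\ m_e(c)>0}\frac{z_e(c)^2}{m_e(c)}.$$

In particular, $D(c)=0$ when $m_S(c)=0$. We sum over $c$ and apply (5), (2) and $\|Q\|_F^2\le\Gamma$:

$$\|D\|_{m_S}^2\le2h\sum_e\|z_e\|_{m_e}^2\le2h\cdot18\delta^2\sum_e\|Q_e\|_F^2\le36h^2\delta^2\Gamma=\frac{\theta^2\Gamma}{k^2}.$$

Now compare $E$ with (4). The errors in the counts contribute at most $\theta y^2$. By Cauchy–Schwarz over all columns and all $k^2$ indices $j$, the errors in the sums contribute at most $2\theta\sqrt\Gamma\,y$. Replacing $R$ by $Q$ contributes at most the same amount. Since $y^2\le2\operatorname{cost}(B)+2\Gamma$, we obtain

$$|E-\operatorname{cost}(B)|\le3\theta y^2+2\theta\Gamma\le6\theta\operatorname{cost}(B)+8\theta\Gamma .$$

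**The guarantee.** As $\mathrm{OPT}\le\Gamma$, an optimal solution has a consistent annotation with estimate at most $\mathrm{OPT}+14\theta\Gamma$. The returned solution $B$ therefore satisfies $(1-6\theta)\operatorname{cost}(B)\le\mathrm{OPT}+22\theta\Gamma$. This gives $\operatorname{cost}(B)\le2\Gamma$, and in turn $\operatorname{cost}(B)\le\mathrm{OPT}+34\theta\Gamma\le\mathrm{OPT}+\varepsilon\Gamma/4$. ∎

Repetition turns this additive guarantee into a relative one, from any starting solution.

**Lemma 3.** *A solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found by $|I|^{O(1)}$ applications of Lemma 2, each to a solution of encoding length $|I|^{O(1)}$.*

*Proof.* Start with any $\varphi$ and optimal centers for it. In each round, apply Lemma 2 and recompute optimal centers for the new assignment. Let $\Gamma$ and $\Gamma'$ be the costs before and after the round. Stop if $\Gamma'=0$ or $\Gamma'\ge\Gamma/2$. In the latter case $\Gamma'\le\mathrm{OPT}+\varepsilon\Gamma'/2$, so $\Gamma'\le(1+\varepsilon)\mathrm{OPT}$.

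The recomputed centers and their costs have encoding length $|I|^{O(1)}$. Hence all nonzero costs lie between $2^{-|I|^{O(1)}}$ and $2^{|I|^{O(1)}}$. Every round but the last halves the cost, which bounds the number of rounds. ∎

## 4. Handling Masks of Bounded Clique-Width

We now construct small nets when the cut matrices have low rank. Suppose that each $W_e$ has at most $b$ distinct rows and at most $b$ distinct columns. This holds with $b=2^{w'}$ if $T$ has rank-width $w'$.

The residual can still have full rank across a cut, so we first replace it by a suitable surrogate. The basic step is a truncated singular value decomposition.

**Observation 4.** *Let $M$ be a rational matrix with at most $N$ rows and columns, and let $r\ge1$ be an integer. In polynomial time one can compute a matrix $P$ of rank at most $r$, with dyadic entries of $O(\log N)$ bits, such that $\|P\|_2\le1$ and $\|M-PM\|_2\le2\|M\|_F/\sqrt r$.*

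*Proof.* If $M$ has at most $r$ rows, take the identity. Otherwise let $\eta=1/(6N)$. A polynomial-time approximate singular value decomposition gives a matrix $Z$ with dyadic entries of $O(\log N)$ bits and $\|Z-(1-\eta)Z_0\|_2\le\eta$. Here $Z_0$ consists of the top $r$ left singular vectors of some $M'$ with $\|M-M'\|_2\le\eta\|M\|_F$.

Let $P=ZZ^{\top}$. Then $\|P\|_2\le1$ and $\|P-Z_0Z_0^\top\|_2\le4\eta$. It follows that $\|M-PM\|_2\le\sigma_{r+1}(M)+6\eta\|M\|_F$, and each of these two terms is at most $\|M\|_F/\sqrt r$. ∎

There are two direct ways to use this step, and neither suffices. Truncating only the blocks between siblings leaves rank of order $h$ across a cut. Truncating every cut accumulates error over all levels, which forces rank of order $h^2$. The next lemma combines the two.

**Lemma 5.** *For every rational $R$ supported on $W$, one can compute in polynomial time a surrogate $Q$ of $R$ such that every $Q_e$ has rank at most $\rho=O(bk\theta^{-2}h^{2/3})$.*

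*Proof.* We start with $Q=R$ and modify it by the following operation. Let $Q[V',C']$ be a submatrix of some $Q_e$. Group the rows of $V'$ according to their rows in $W[V',C']$. There are at most $b$ groups, and the known entries of a group $X$ form a rectangle $X\times C_X$. To *compress $Q[V',C']$ by rows with parameter $r$*, replace each block $M=Q[X,C_X]$ by the matrix $PM$ of Observation 4. This multiplies $Q[V',C']$ from the left by a block-diagonal matrix and leaves it with rank at most $br$. Compression by columns is symmetric.

A *pass* compresses several entry-disjoint submatrices with the same parameter $r$. It keeps $Q$ supported on $W$ and does not increase $\|Q\|_F$. Let $Y$ have rank at most $2k$, and let $Y_M$ be its submatrix at the position of a block $M$. By (1), a pass changes $\langle Q,Y\rangle$ by at most

$$\sum_M\frac{2\|M\|_F}{\sqrt r}\sqrt{2k}\,\|Y_M\|_F\le\sqrt{\frac{8k}{r}}\;\|R\|_F\,\|W\circ Y\|_F. \tag{6}$$

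The inequality holds because the blocks are disjoint and consist of known entries only.

For a non-root node $t$ with sibling $t'$, define

$$D_t=Q[V\cap U_t,\,C\cap U_{t'}],\qquad O_t=Q[V\cap U_t,\,C\setminus U_t],\qquad I_t=Q[V\setminus U_t,\,C\cap U_t].$$

The matrices $Q_e$ are precisely the matrices $O_t$ and $I_t$. Set

$$\ell=\lceil h^{2/3}\rceil,\qquad p=\lceil h/\ell\rceil,\qquad r_0=\lceil32k/\theta^2\rceil,\qquad r_1=4p^2r_0,$$

and perform the following passes.

1. Compress all $D_t$ by rows with parameter $r_0$. These submatrices partition the entries of $Q$.
2. Go through the depths $\ell,2\ell,\dots$ in increasing order. At each, use one pass to compress all $O_t$ of that depth by rows, and another to compress all $I_t$ of that depth by columns. Both passes have parameter $r_1$.

The factor $\sqrt{8k/r}$ in (6) is at most $\theta/2$ for the first pass. It is at most $\theta/(4p)$ for each of the at most $2p$ other passes. Hence the final $Q$ is a surrogate of $R$.

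We next check that later compressions preserve the rank bounds obtained earlier. Consider the compression of $O_u$. It multiplies a submatrix $Q[V',C']$ from the left if $V\cap U_u\subseteq V'$ and $C'\cap U_u=\emptyset$. It leaves the submatrix unchanged if the latter shares no entry with $O_u$. In neither case does the rank grow, and one of the two cases applies to every matrix compressed so far:

- **The matrices $D_t$.** If $U_u\subseteq U_t$, then $D_t$ is multiplied from the left. If $U_u\cap U_t=\emptyset$, then $D_t$ shares no row with $O_u$. Otherwise $u$ is a proper ancestor of $t$, and $D_t$ shares no column with $O_u$.
- **The matrices $O_t$ and $I_t$, where $t$ is no deeper than $u$.** If $U_u\subseteq U_t$, then $O_t$ is multiplied from the left and $I_t$ shares no row with $O_u$. Otherwise $U_u\cap U_t=\emptyset$. Then $I_t$ is multiplied from the left and $O_t$ shares no row with $O_u$.

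The compression of $I_u$ is symmetric. So at the end every $D_t$ has rank at most $br_0$, and $O_t$ and $I_t$ have rank at most $br_1$ whenever $\ell$ divides the depth of $t$. For the root we regard both matrices as empty.

Now let $t$ be any non-root node. Let $t^*$ be its closest ancestor, possibly $t$ itself, whose depth is divisible by $\ell$. A column outside $U_t$ lies either outside $U_{t^*}$, or below the sibling of a node $u\neq t^*$ on the path from $t$ to $t^*$. Thus $O_t$ consists of a submatrix of $O_{t^*}$ placed next to fewer than $\ell$ submatrices of matrices $D_u$. Its rank is at most $b(r_1+\ell r_0)=O(bk\theta^{-2}h^{2/3})$. The argument for $I_t$ is symmetric. ∎

**Lemma 6.** *If $W_e$ has at most $b$ distinct rows and $Q_e$ has rank at most $\rho$, where $\rho\geq1$, then $Q$ has a net on $e$ of size $(\rho\delta^{-1}\log N)^{O(b\rho)}$. It can be constructed in time polynomial in this bound and the encoding length of $Q$.*

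*Proof.* Group $V_e$ according to the rows of $W_e$. For a group $X$, let $C_X$ be its known columns in $C_e$, and let $q_X=\|Q[X,C_e]\|_F$. The row space of $Q[X,C_e]$ has dimension at most $\rho$, and its vectors vanish outside $C_X$. A sum of $\mu$ distinct rows of $Q[X,C_e]$ has Euclidean norm at most $\sqrt\mu\,q_X$.

Let $\mu'$ range over $0$ and the powers of $\lambda$ in $[1,\lambda n]$. For each $\mu'$, consider the ball of radius $\sqrt{\mu'}\,q_X$ in the row space. Take a grid in the row space that approximates each point of this ball within $\delta/2$ times the radius. A suitably scaled rational orthogonal basis gives such a grid with $O(\sqrt\rho/\delta)^\rho$ rational points. For radius zero the grid is $\{0\}$.

The net consists of all sums $\sum_X(\mu'_X\mathbf 1_{C_X},\,g_X)$, where $g_X$ belongs to the grid for $X$ and $\mu'_X$. Its size is as claimed.

Given $S\subseteq V_e$, let $\mu_X=|S\cap X|$. Choose $\mu'_X\in[\mu_X,\lambda\mu_X]$, which gives the first part of (3). Then choose $g_X$ so that $z_X=g_X-s_{S\cap X}$ has norm at most $\delta\sqrt{\mu_X}\,q_X$. Since $m_S(c)=\sum_{X:\,c\in C_X}\mu_X$, the Cauchy–Schwarz inequality in each column yields

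$$\Big\|\sum_Xz_X\Big\|^2_{m_S}\le\sum_{X:\,\mu_X>0}\frac{\|z_X\|^2}{\mu_X}\le\delta^2\sum_Xq_X^2=\delta^2\|Q_e\|_F^2.\qquad∎$$

We can now prove Result 1.

**Theorem 7.** *Real-valued, bounded-domain and constrained MCME admit a deterministic $(1+\varepsilon)$-approximation in time $2^{(2^wk/\varepsilon)^{O(1)}}\cdot|I|^{O(1)}$, where $w$ is the rank-width of $G_I$. The same bound holds with $w$ the clique-width of $G_I$.*

*Proof.* Compute a decomposition of rank-width at most $3w+1$ and apply Proposition 1. We may then take $b=2^{6w+2}$. Run the procedure of Lemma 3, obtaining the surrogate in each round from Lemma 5 and the nets from Lemma 6.

We have $\rho=O(bk\varepsilon^{-2}\log^{2/3}N)$ and $\delta^{-1}=O(k\varepsilon^{-1}\log N)$. So the logarithm of the factor $L^{O(k^2)}$ in Lemma 2 is

$$O\big(k^3b^2\varepsilon^{-2}\log^{2/3}N\cdot\log(bk\varepsilon^{-1}\log N)\big)\le a\log^{3/4}N$$

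for some $a=(bk/\varepsilon)^{O(1)}$. Since $a\log^{3/4}N\le a^4+\log N$, this factor is at most $2^{a^4}N$. The last statement follows from $\mathrm{rw}\le\mathrm{cw}$. ∎

The constrained variant captures low-rank approximation. Ban et al. (2019) and Fomin et al. (2020a) used this connection for complete matrices.

**Corollary 8.** *Let $A$ be binary. Consider the task of finding a binary matrix of GF(2)-rank at most $r$ that disagrees with $A$ on as few known entries as possible. It admits a deterministic $(1+\varepsilon)$-approximation that is fixed-parameter in $r$, $1/\varepsilon$ and the clique-width of $G_I$. The same holds for Boolean rank.*

*Proof.* Take $k=2^r$ and index the clusters by $u\in\{0,1\}^r$. Let $K=\{(u\cdot z)_u:z\in\{0,1\}^r\}$, where the inner product is taken over GF(2) or over the Boolean semiring, respectively. The solutions are exactly the matrices of rank at most $r$, and the cost counts disagreements. Apply Theorem 7. ∎

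## 5. A Sampling-Based Algorithm for Bounded Mim-Width

Under bounded mim-width, a cut matrix can have arbitrarily many distinct rows, so the preceding construction does not apply. Instead, we show that every set of rows is summarized well by a small weighted subset.

**Theorem 9.** *Given a decomposition of $G_I$ of mim-width at most $w$, where $w\ge1$, real-valued, bounded-domain and constrained MCME admit a deterministic $(1+\varepsilon)$-approximation in time $N^{O(k^4w\varepsilon^{-2}\log^4N)}\cdot|I|^{O(1)}$.*

The subset comes from sensitivity sampling (Langberg & Schulman, 2010). We bound the total sensitivity by an argument in the style of Clarkson & Shor (1989).

**Lemma 10.** *Suppose that $T$ has mim-width at most $w$. Let $S\subseteq V_e$ consist of rows that are known in at least one column of $C_e$. For $v\in S$, put $\mu_v=\min\{m_S(c):c\in C_e,\ W[v,c]=1\}$. Then*

$$\sum_{v\in S}\frac1{\mu_v}\le6w(1+\log n).$$

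*Proof.* Let $c_v$ be a column attaining $\mu_v$. Fix an integer $t\ge2$, and keep each row of $S$ independently with probability $1/t$. Call $v$ *isolated* if $v$ is kept and no other kept row is known in $c_v$. The edges $vc_v$ of the isolated rows form an induced matching across the cut, so at most $w$ rows are isolated.

A row with $\mu_v\le t$ is isolated with probability at least $\frac1t(1-\frac1t)^{t-1}\ge\frac1{3t}$. Hence there are at most $3wt$ such rows. It follows that the rows with $2^i\le\mu_v<2^{i+1}$ contribute at most $6w$ to the sum, for each $0\le i\le\log n$. ∎

**Lemma 11.** *If $T$ has mim-width at most $w$, then every rational $Q$ supported on $W$ has a net of size $N^{O(w\delta^{-2}\log^2N)}$ on each arc. It can be constructed deterministically in time polynomial in this bound and the encoding length of $Q$.*

*Proof.* Let $\tau=\lceil10\delta^{-2}\ln(8N)\rceil$ and $\sigma=48\tau w(1+\log n)$. For every choice of at most $\sigma$ rows of $V_e$ with weights in $[n]$, put the weighted sum of their true summaries into the list. The size is as claimed.

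Let $S\subseteq V_e$. Rows with no known entry in $C_e$ do not affect its summary, so we discard them. With $\mu_v$ as in Lemma 10, set $u_v=\max(1,\lfloor\mu_v/\tau\rfloor)$. Sample each $v\in S$ independently with probability $1/u_v$, and give it weight $u_v$. The resulting summary $(m,s)$ has expectation $(m_S,s_S)$. Rows with $u_v=1$ are always sampled. Every other row that is known in $c$ satisfies $u_v\le m_S(c)/\tau$.

We bound the probabilities of three bad events.

- **The sample is too large.** Since $u_v\ge\mu_v/(2\tau)$, Lemma 10 bounds the expected size of the sample by $\sigma/4$. So its size exceeds $\sigma$ with probability at most $1/4$.
- **The sums are inaccurate.** The variance of $s(c)$ is $\sum_{v\in S}(u_v-1)Q[v,c]^2\le\frac{m_S(c)}\tau\sum_{v\in S}Q[v,c]^2$. Hence $\mathbb E\|s-s_S\|^2_{m_S}\le\|Q_e\|_F^2/\tau$. The second part of (3) thus fails with probability at most $1/(\tau\delta^2)\le1/4$.
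- **The counts are inaccurate.** If $m_S(c)=0$, then $m(c)=0$. Otherwise $m(c)-m_S(c)$ is a sum of independent centered variables, each bounded in absolute value by $m_S(c)/\tau$, with total variance at most $m_S(c)^2/\tau$. By Bernstein's inequality, $|m(c)-m_S(c)|>\delta m_S(c)/2$ has probability at most $2\exp(-\delta^2\tau/10)\le1/(4N)$. So the first part of (3) fails with probability at most $1/4$.

Some outcome avoids all three events. Its summary is in the list and satisfies (3). ∎

*Proof of Theorem 9.* Apply Proposition 1 and run the procedure of Lemma 3. In each round, use the residual $R$ as its own surrogate and take the nets from Lemma 11. Since $\delta^{-1}=O(k\varepsilon^{-1}\log N)$, we have $L^{O(k^2)}=N^{O(k^4w\varepsilon^{-2}\log^4N)}$. ∎

## 6. A Lower Bound for Bounded Mim-Width

Our last result shows that Theorem 7 does not extend to mim-width, even if a large approximation ratio is allowed.

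**Theorem 12.** *Consider MCME with $k=3$, binary $A$, binary or real centers, and a given decomposition of $G_I$ of mim-width at most 10.*

1. *Unless FPT = W[1], no polynomial-time algorithm achieves approximation ratio $N^{1/\log\log N}$ for all large $N$. In particular, none achieves a constant ratio.*
2. *Under ETH, for every constant $0\le\gamma<1/2$, no algorithm running in time $N^{O(\log^\gamma N)}$ achieves a constant ratio.*

We verify a clique by comparisons encoded in nested neighborhoods, an idea used for INDEPENDENT SET by Fomin et al. (2020b). On its own, this gives a width that grows with the size of the clique. To keep the width constant, we add known entries that merge all comparisons into a single nested family. We then duplicate rows and columns at different rates so that the added entries become cheap.

*Proof.* Take an instance of MULTICOLORED CLIQUE with classes $V_1,\dots,V_\kappa$, where $\kappa\geq2$. Let $E_{ij}=E_{ji}$ be the set of edges between $V_i$ and $V_j$, which we may assume to be nonempty. Call the sets $V_i$ and $E_{ij}$ *groups*. By adding isolated vertices and repeating edges, we give all groups the same odd size $q\ge3$, and we index each group by $[q]$. For $f\in E_{ij}$, let $f(i)\in[q]$ be its endpoint in $V_i$.

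A *test* is a triple $(i,j,\lhd)$ with $i\ne j$ and $\lhd\in\{<,>\}$. Number the tests from $1$ to $H=2\kappa(\kappa-1)$.

**Construction.** A *conflict* between two rows is a new column known only in these rows, with entries 0 and 1. We first build a base instance.

- There are three *anchor* rows $z_1,z_2,z_3$, pairwise in conflict.
- Each group has rows $g_a$ and $u_a$ for $a\in[q]$. Conflicts join $g_1,\dots,g_q$ into a cycle, and join each $g_a$ to $u_a$. The rows $u_a$ are in conflict with $z_3$ in a vertex group, and with $z_2$ in an edge group.
- For the $t$-th test $(i,j,\lhd)$ and each $a\in[q]$, there is a *probe* row $r_{t,a}$. It is in conflict with $z_3$ and with the row $u_a$ of $V_i$.
- For the same test and each $f\in E_{ij}$, there is a *test column* $c_{t,f}$. It has entry 1 in the row $u_f$ of $E_{ij}$, and entry 0 in each $r_{t,a}$ with $a\lhd f(i)$. It also has a *filler* entry 0 in every probe $r_{t',a}$ with $t'<t$.

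All other entries are unknown.

Now let $\Lambda\ge2$ be an integer. Replace each probe of test $t$ by $\Lambda^t$ copies, and each test column of test $t$ by $\Lambda^{H-t}$ copies. Replace every other row and column by $\Lambda^H$ copies. A filler entry then has at most $\Lambda^{H-1}$ copies, while every other known entry has at least $\Lambda^H$. The final instance satisfies $q\le N=O(\kappa^2q\Lambda^H)$.

**If there is a clique, then $\mathrm{OPT}\le H^2\Lambda^{H-1}$.** The clique selects one element in each group. We treat all copies alike and assign the rows as follows.

- The anchor $z_i$ goes to cluster $i$.
- In a vertex group, the selected $u_a$ goes to cluster 2 and the other rows $u_a$ go to cluster 1.
- In an edge group, the selected $u_a$ goes to cluster 1 and the other rows $u_a$ go to cluster 3.
- In each group, the selected $g_a$ joins the cluster of the unselected rows $u_a$. The rest of the cycle alternates between the other two clusters.
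- Probes of selected vertices go to cluster 1, and all other probes go to cluster 2.

Rows in conflict lie in different clusters, so the conflict columns have cost zero with binary centers. In $c_{t,f}$, give the center value 1 to the cluster of $u_f$ and the value 0 to the other two.

If $f$ is not selected, this column has no error, because cluster 3 contains no probe. If $f$ is selected, errors arise only from probes in cluster 1, and there is one such probe per test. The one of test $t$ is $r_{t,f(i)}$, which is unknown in this column. So each of the $H$ selected test columns has fewer than $H$ errors, all at filler entries. The bound follows.

**If there is no clique, then $\mathrm{OPT}\ge\Lambda^H/2$.** Consider a solution of cost less than $\Lambda^H/2$. By moving rows to their nearest centers, we may assume that all copies of a row share a cluster.

We have $x^2+(1-x)^2\ge1/2$ for all real $x$. So if two rows of one cluster had non-filler entries 0 and 1 in the same base column, the cost would be at least $\Lambda^H/2$. This therefore never happens. In particular, rows in conflict are separated, and we may assume that $z_i$ is in cluster $i$.

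An odd cycle needs three clusters, so the rows $u_a$ of a group do not all share a cluster. Hence each $V_i$ has an element $a_i$ with $u_{a_i}$ in cluster 2, and each $E_{ij}$ has an element $f_{ij}$ with $u_{f_{ij}}$ in cluster 1. The probes of $a_i$ are forced into cluster 1. The two tests $(i,j,<)$ and $(i,j,>)$ then exclude $a_i<f_{ij}(i)$ and $a_i>f_{ij}(i)$. Thus $f_{ij}$ joins $a_i$ and $a_j$ for all $i\neq j$, and there is a clique.

**The width.** List the anchors first, followed by the groups one after another. Within a group, list for $a=1,\dots,q$ the rows $g_a$ and $u_a$ and the probes in conflict with $u_a$. Insert each conflict column after the later of its two rows, and each $c_{t,f}$ after $u_f$, in both cases before the next row. Keep copies consecutive. We use the caterpillar decomposition of this order, in which every $U_t$ is a singleton or a prefix.

Consider an induced matching across a prefix. The neighborhoods of the test columns among the probes are totally ordered by inclusion. So the matching has at most two edges between probes and test columns, one for each side on which the column may lie.

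Every other edge joins a column to an earlier row, so its row lies in the prefix. That row is a copy of one of at most eight base rows:

- one of the three anchors;
- one of $g_1,g_{a-1},g_a,u_a$, for the group and the index $a$ at which the prefix ends;
- the last row occurring in the prefix.

An induced matching cannot use two copies of a row on the same side. The mim-width is therefore at most 10.

**Choice of $\Lambda$.** By the two bounds on $\mathrm{OPT}$, any approximation ratio smaller than $\Lambda/(2H^2)$ decides the clique instance.

For the first statement, take $\Lambda=\lceil q^{1/H}\rceil$. Then $N\le2^{O(H)}q^2$. By padding, we may assume that $q$ exceeds a suitable computable function of $\kappa$. We then have $N\le q^3$ and

$$N^{1/\log\log N}\le q^{3/\log\log q}<\frac{q^{1/H}}{2H^2}.$$

A polynomial-time algorithm with this ratio would thus give a fixed-parameter algorithm for MULTICOLORED CLIQUE.

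For the second statement, start from a 3-COLORING instance on $\nu$ vertices, and split these evenly into $\kappa=\lceil\nu^{1/3}\rceil$ parts. Let $V_i$ consist of the proper 3-colorings of part $i$, and join two colorings of different parts if they are compatible. Multicolored cliques correspond to proper 3-colorings, and $q=2^{O(\nu^{2/3})}$.

For a constant ratio $\alpha\geq1$, take $\Lambda=\lceil3\alpha H^2\rceil$. Then $\log N=O(\nu^{2/3}\log\nu)$. For $\gamma<1/2$ we get $N^{O(\log^\gamma N)}=2^{o(\nu)}$, which contradicts ETH. ∎

## 7. Concluding Remarks

For fixed $k$, masks of bounded clique-width admit the same kind of approximation scheme as complete data, however few or many entries they reveal. With a decomposition of bounded mim-width, arbitrarily good approximation remains possible in quasi-polynomial time. For three clusters, quasi-polynomial time is also necessary under ETH.

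Several questions remain. The powers of $\log N$ in Theorems 9 and 12 do not match, and the bound in Theorem 7 is doubly exponential in the width. Our lower bound relies on long chains of nested neighborhoods across a cut. It would be interesting to know whether a polynomial-time scheme exists when the cuts contain neither such chains nor large induced matchings. That class includes both the masks of bounded clique-width and those with few missing entries per row.
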